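# The Truncation Cap for Nonlinear Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju et al. bound the correlation between a Fourier neural operator (FNO) and a linear evolution of white noise by a *truncation cap*. Their bound assumes that the network's linear response is constant above its mode cut-off. We remove this assumption at the price of an additive error that does not depend on the weights or on the noise amplitude. The new bound covers ReLU and GELU networks with positional channels and rms normalization.

We then determine when the cap holds for ReLU networks of width $w$ and depth $L$, both above a constant, on $N$ grid points. Fix a mode set containing the five lowest modes and a continuous non-constant target symbol, and let the noise be Gaussian or uniform. The best correlation approaches the cap if and only if $wL^2\log w=o(N)$, and it tends to one if and only if $wL^2\log w/N\to\infty$. For Gaussian noise we find the excess over the cap up to constant factors. For a growing box of $m$ modes, with site-dependent biases and depth at most the cut-off, the threshold is $mwL^2\approx N$ up to logarithmic factors.

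## 1 Introduction

Many phase-field trajectories begin with the linear amplification of weak noise, and a surrogate has to reproduce this stage to predict the final pattern. Ju et al. [n.d.] argue that an FNO [Li et al., 2021] is limited here by its mode set $\mathcal K$. Their Proposition 6 bounds the pattern correlation by a number $\rho_{\mathcal K}$ whenever the linear response is constant outside $\mathcal K$. Their Proposition 5 shows that the Jacobian of an FNO without positional channels has this form at a homogeneous state.

The two statements concern different objects. The linear response in Proposition 6 is the regression of the output on the noise, and at finite amplitude it need not equal the Jacobian. Ju et al. accordingly report the cap for rms-normalized networks as an observation only. We ask whether the nonlinear network obeys the cap, and find that the answer depends on its size.

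**Our contributions.**

- **A cap for the nonlinear network** (Theorem 1). For independent sub-Gaussian noise, $\rho^2\le\rho_{\mathcal K}^2+\delta^2$. For a fixed ReLU or GELU architecture and a fixed continuous symbol, $\delta^2=O(\log N/N)$, uniformly over weights and amplitudes.
- **The exact size threshold** (Theorem 2). For ReLU networks with a fixed mode set, a fixed continuous non-constant symbol, and Gaussian or uniform noise, the cap gives way when $wL^2\log w$ is of order $N$. Five modes suffice to break it, without positional channels.
- **The role of the modes** (Theorem 3). With site-dependent biases and depth at most the cut-off, a box of $m$ modes lowers the threshold by a factor $m$, up to logarithms.

**Related work.** An FNO with positional encoding and a single mode is already universal [Lanthaler et al., 2023], so a cap for that class must involve the size of the network. Lanthaler et al. study the trade-off between width and modes numerically. We prove matching bounds for it on one family of targets. Section A discusses other lower bounds and the sources of our techniques.

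## 2 Problem Setup

**Fields and noise.** The grid is $\Omega=(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$ sites. A field has $Z$ components per site, and $Q=NZ$. The noise $\xi$ has independent, identically distributed entries with mean $0$, variance $1$ and $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all real $s$. Gaussian and uniform noise both qualify.

The network receives $\epsilon\xi$ for some $\epsilon>0$. The target is $T=A\epsilon\xi$, where $A$ is a real Fourier multiplier with $Z\times Z$ symbol $g(k)$. Later frames of the linear stage correspond to powers of $A$.

**Metric.** A tilde removes the spatial mean of each component. Write $\|F\|_*^2=\mathbb E\|F\|^2$. The pattern correlation is
$$\rho(G,T)=\frac{\mathbb E\langle\tilde G,\tilde T\rangle}{\|\tilde G\|_*\|\tilde T\|_*},$$
whenever the denominator is positive. As in Ju et al., $\mathcal H(G)$ is the fraction of $\|\tilde G\|_*^2$ orthogonal to the linear functions of $\xi$.

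**The cap.** Let $\mathcal K=-\mathcal K$ be a proper subset of the modes, with $0\in\mathcal K$ and $|\mathcal K|=m$. Let $\bar g$ be the mean of $g$ outside $\mathcal K$, a real matrix. Let $B$ be the multiplier with symbol $(g-\bar g)\mathbb 1_{\mathcal K^c}$. Then
$$\rho_{\mathcal K}^2=1-\frac{\|B\|_F^2}{\mathcal E},\qquad \mathcal E=\sum_{k\ne0}\|g(k)\|_F^2>0. \tag{1}$$
For $Z=1$ this is the cap of Ju et al. We write $\|B\|$ for the operator norm and $B_{ij}(t)$, $t\in\Omega$, for the convolution kernel.

**Networks.** An FNO of width $w$ and depth $L$ computes $v_0=u$ and
$$v_l(x)=\sigma\big(W_lv_{l-1}(x)+(K_lv_{l-1})(x)+b_l(x)\big)\in\mathbb R^w,\qquad G(u)(x)=W_{L+1}v_L(x)+b_{L+1}(x). \tag{2}$$
Here $l=1,\dots,L$, and each $K_l$ is a real multiplier supported on $\mathcal K$. Lifting and projection layers count toward $L$. The biases may depend arbitrarily on the site, which covers positional channels.

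We also allow the *normalized* form $r\,G(u/r,\log r)$, where $r=\mathrm{rms}(u)$ and $\log r$ is an extra constant input channel. A network is *plain* if it has constant biases and no normalization. Plain networks commute with translations.

## 3 Method

### 3.1 What one site can see

Sites communicate only through the spectral terms. These lie in $V^w$, where $V$ is the $m$-dimensional space of real functions with spectrum in $\mathcal K$. We treat the spectral terms as free parameters. Let
$$\zeta=(z_1,\dots,z_L,y,\lambda_1,\dots,\lambda_4)\in(V^w)^L\times V^Z\times\mathbb R^4\cong\mathbb R^R,\qquad R=m(wL+Z)+4,$$
and define, one site at a time,
$$\begin{aligned}
v_0(x)&=\lambda_1\xi(x),\qquad v_l(x)=\sigma\big(W_lv_{l-1}(x)+z_l(x)+\lambda_2b_l(x)\big),\\
f_\xi(\zeta)(x)&=\lambda_3\big(W_{L+1}v_L(x)+\lambda_2b_{L+1}(x)\big)+\lambda_4\bar g\,\xi(x)+y(x).
\end{aligned}\tag{3}$$
For ReLU we replace $\lambda_3$ by $1$. The value at $x$ depends on the noise only through $\xi(x)$.

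The kernel of $B$ vanishes at the origin, so $(B\xi)(x)$ depends only on the other sites. All correlation with $B\xi$ must therefore come from the choice of $\zeta$. We bound it by covering the image of $f_\xi$.

### 3.2 Breaking the cap

A ReLU network can read about $L\log w$ bits from one real number, and the zero mode broadcasts about $wL$ such numbers. This is enough to move $wL^2\log w$ bits between sites. A plain network must also give the sites addresses, which it does by using the noise to elect an origin.

With many modes, the messages of different sites interfere. We arrange for the interference to be an integer that each receiver removes modulo its own prime.

## 4 Results

**Theorem 1 (nonlinear truncation cap).** *Let $G$ be an FNO as in Section 2, normalized or not, with arbitrary weights. If $\sigma$ is ReLU, put $P=(ew)^{RL}$. If $\sigma$ is GELU, SiLU or $\tanh$, let $P$ be the constant of Lemma 1, which depends only on $\sigma,m,w,L,Z$. Put*
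$$D=\log P+2R\log(3Q),\qquad \delta^2=\frac{256\,D\,\|B\|^2}{\mathcal E}.$$
*Then, for every $\epsilon>0$,*
$$\rho(G,T)^2\le\rho_{\mathcal K}^2+\delta^2,\qquad |\rho(G,T)|\le\rho_{\mathcal K}\sqrt{1-\mathcal H(G)}+\delta.$$

The second inequality is the bound of Ju et al., with $\delta$ added and the hypothesis on the linear response removed.

For the next two theorems, fix a continuous non-constant symbol $\gamma:\mathbb R^2/\mathbb Z^2\to\mathbb C^{Z\times Z}$ with $\gamma(-\theta)=\overline{\gamma(\theta)}$, and let $g(k)=\gamma(k/n)$. This describes a growing domain at fixed grid spacing. Let $\rho_*$ be the supremum of $\rho(G,T)$ over ReLU FNOs of width at most $w$ and depth at most $L$.

**Theorem 2 (size threshold).** *Fix $\mathcal K\supseteq\{0,\pm e_1,\pm e_2\}$, and let the noise be Gaussian or uniform. There are $c,C>0$, depending only on $\gamma$ and $\mathcal K$, such that the following hold for $n,w,L\ge C$.*

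*(a) The excess over the cap satisfies*
$$c\min\Big\{1,\frac{wL^2\log w}{N}\Big\}\le\rho_*^2-\rho_{\mathcal K}^2\le C\min\Big\{1,\frac{wL(L\log w+\log N)}{N}\Big\}.$$
*For Gaussian noise, the right-hand side with $c$ in place of $C$ is also a lower bound.*

*(b) Along any sequence with $n\to\infty$,*
$$\rho_*-\rho_{\mathcal K}\to0\iff\frac{wL^2\log w}{N}\to0,\qquad\qquad \rho_*\to1\iff\frac{wL^2\log w}{N}\to\infty.$$

*Both parts remain true if the supremum is restricted to plain networks.*

**Theorem 3 (many modes).** *Let $\mathcal K=\{|k_1|,|k_2|\le\kappa\}$, so that $m=(2\kappa+1)^2<N$. Let the noise be Gaussian or uniform, and allow site-dependent biases. There is a constant $C$, depending only on $Z$, such that along any sequence with $n\to\infty$, $w\ge C$ and $C\le L\le\kappa$,*
$$\frac{mwL^2\log N}{N}\to0\ \Longrightarrow\ \rho_*-\rho_{\mathcal K}\to0,\qquad\qquad \frac{mwL^2}{N\log^4N}\to\infty\ \Longrightarrow\ \rho_*\to1.$$

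**What this means for existing models.** For a fixed architecture and a fixed continuous symbol, Theorem 1 gives $\delta^2=O(\log N/N)$. This includes GELU FNOs with rms normalization and coordinate channels, the case that Ju et al. leave as an observation.

The proof also allows each layer to read all earlier layers. It therefore covers ReLU networks with the factorized spectral layers of Tran et al. [2023]. These keep $m=O(\kappa n)$ modes, so at fixed $\kappa,w,L$ they obey the cap of their own mode set with $\delta^2=O(\log N/\sqrt N)$. A $j$-step rollout of an unnormalized FNO is covered with $jL$ in place of $L$.

Theorem 2 shows that the error term cannot be dropped, even for the networks in Proposition 5 of Ju et al. It does not contradict their propositions. It shows that the regression response of such a network can be far from every multiplier that is constant outside $\mathcal K$.

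## 5 Conclusion

Mode truncation limits a nonlinear FNO on white noise as long as the network is small compared with the grid. For ReLU networks with fixed modes, in the setting of Theorem 2, small means exactly $wL^2\log w=o(N)$. Section C lists the cases that remain open.

## A Related work

**Lower bounds for neural operators.** Lanthaler and Stuart [2023] and Lanthaler [2024] prove complexity bounds over large classes of nonlinear operators. Our target is a single linear operator, and the error is averaged over the noise. The preprint arXiv:2612.27907 bounds the mean-square error of FNOs on stochastic equations through the information lost in the lifting layer. Our bound applies even when lifting loses nothing. Ainslie et al. [2026] study the training dynamics under white forcing, whereas our bounds hold for all weights.

**Communication bounds.** Loukas [2020] and Marcoccia [2026] bound what graph networks can transmit with finite-precision messages. We allow exact real numbers, which is the source of the extra factor $L\log w$.

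**Techniques.** The random splitting of sites is the decoupling argument of Bourgain and Tzafriri [1987]. Lemma 2 adapts the cell counting of Warren [1968] and Karpinski and Macintyre [1997]. Layerwise counting of linear regions and bit extraction are taken from VC theory [Bartlett et al., 2019]. Decoding an integer combination of interfering messages is the idea of compute-and-forward [Nazer and Gastpar, 2011].

## B Derivations and proofs

**Notation.** Correlation is invariant under rescaling the target, so we take $T=A\xi$. Put $U=\tilde T-B\xi$. Then $U-\bar g\xi\in V^Z$. The symbol of $B$ sums to zero, so
$$B(0)=0,\qquad \mathbb E\langle U,B\xi\rangle=0,\qquad \|\tilde T\|_*^2=\mathcal E,\qquad \|U\|_*^2=\rho_{\mathcal K}^2\mathcal E. \tag{4}$$
Here $B(0)$ is the kernel at the origin. Since $0\in\mathcal K$, the operator $B$ also annihilates constant fields.

The image of $f_\xi$ is closed under multiplication by positive scalars. It contains $a\tilde G+a'U$ for all $a>0$ and $a'\in\mathbb R$. To see this, take the $z_l$ to be the actual spectral terms, with the $\log r$ channel absorbed in $z_1$. The scalars $\lambda_i$ absorb $\epsilon$, $r$, $a$ and $a'$, and $y$ absorbs the mean and the remaining part of $U$. For ReLU, positive homogeneity moves the output scale into $\lambda_1$, $\lambda_2$ and the $z_l$.

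### B.1 Covering the possible outputs

**Lemma 1 (fibres).** *For every set $I$ of at most $R$ output coordinates and every $\tau\in\mathbb R^I$, the set $\{\zeta:f_\xi(\zeta)_I=\tau\}$ is a union of at most $P$ path-connected sets. For ReLU, $P=(ew)^{RL}$. For GELU, SiLU and $\tanh$, $P$ depends only on $\sigma,m,w,L,Z$.*

*Proof.* Only the sites in $I$ matter, and they have at most $Rw$ neurons per layer.

For ReLU, fix which of these neurons are positive in the layers before $l$. This defines a convex set on which the pre-activations of layer $l$ are affine in $\zeta$. They produce at most $\sum_{j\le R}\binom{Rw}{j}\le(ew)^R$ positivity patterns. Hence $\mathbb R^R$ splits into at most $(ew)^{RL}$ convex sets on which $f_\xi(\cdot)_I$ is affine. The fibre meets each in a convex set.

The other activations are definable in the real field expanded by the Pfaffian functions on all of $\mathbb R^d$, $d\ge1$. This structure is o-minimal [Wilkie, 1999]. In an o-minimal expansion of the real field, the members of a definable family have a uniformly bounded number of path components [van den Dries, 1998, Chapter 3].

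Our fibres belong to finitely many such families. Their parameters are the matrices $W_l$ and $\bar g$, the vector $\tau$, and the values of $\xi$, the biases and a basis of $V$ at $R$ or fewer sites. The defining formulas depend only on $\sigma,m,w,L,Z$. ∎

**Lemma 2 (net).** *Let $f:\mathbb R^R\to\mathbb R^Q$ be locally Lipschitz, with fibres as in Lemma 1. There is a set of at most $P(6Q^2)^R$ vectors of norm at most $2$ that comes within $Q^{-1/2}$ of every unit vector in $f(\mathbb R^R)$.*

*Proof.* In coordinate $i$ use the grid $\theta_i+Q^{-1}\mathbb Z$. A locally Lipschitz image of $\mathbb R^R$ in $\mathbb R^{R+1}$ has measure zero. So for almost every $\theta$, no point of $f(\mathbb R^R)$ has more than $R$ coordinates on their grids. Fix such a $\theta$.

Consider all pairs $(I,\tau)$ with $|I|\le R$ and each $\tau_i$ a grid value in $[-2,2]$. There are at most $(1+Q(4Q+1))^R\le(6Q^2)^R$ of them. From each path-connected piece $Y$ of each fibre, choose a point $\zeta_Y$.

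Let $v$ be a unit vector in the image, and let $\mathcal C$ be a closed grid cube containing it. Among all $\zeta$ with $f(\zeta)\in\mathcal C$, choose one with the most coordinates on the grids. These coordinates define a pair $(I,\tau)$ and a piece $Y\ni\zeta$.

Along any path in $Y$ starting at $\zeta$, the coordinates in $I$ are constant, and the others start in the interior of their intervals. If one of the others reached an endpoint, the first time this happened would contradict maximality. So $f(\zeta_Y)\in\mathcal C$, and $\mathcal C$ has diameter $Q^{-1/2}$. Keep the points $f(\zeta_Y)$ of norm at most $2$. ∎

### B.2 The nonlinear cap

**Lemma 3 (decoupling).** *If a square-integrable field $H=H(\xi)$ lies in the image of $f_\xi$ for almost every $\xi$, then*
$$|\mathbb E\langle H,B\xi\rangle|\le16\sqrt D\,\|B\|\,\|H\|_*.$$

*Proof.* Let $S$ contain each site independently with probability $1/2$, independently of $\xi$. Put $X=\mathbb 1_SB\mathbb 1_{S^c}\xi$. Since $B(0)=0$,
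$$\langle H,B\xi\rangle=4\,\mathbb E_S\langle\mathbb 1_SH,X\rangle .$$

Condition on $S$ and on the noise in $S$. This fixes the cone $\mathcal M=\mathbb 1_Sf_\xi(\mathbb R^R)$, which contains $\mathbb 1_SH$, and leaves the law of the noise outside $S$ unchanged. Let $W$ be the supremum of $|\langle v,X\rangle|$ over unit vectors $v\in\mathcal M$, or $0$ if there are none. Lemma 2 applies to $\mathbb 1_Sf_\xi$ and gives a net $\mathcal N$ with
$$W\le\max_{v\in\mathcal N}|\langle v,X\rangle|+Q^{-1/2}\|X\|.$$

Each $\langle v,X\rangle$ with $v\in\mathcal N$ is sub-Gaussian with variance proxy $4\|B\|^2$. Hence $\mathbb E\exp\big(\langle v,X\rangle^2/(16\|B\|^2)\big)\le\sqrt2$. Jensen's inequality and $\mathbb E\|X\|^2\le Q\|B\|^2$ give
$$\mathbb EW^2\le32\|B\|^2\log(\sqrt2\,|\mathcal N|)+2\|B\|^2\le32\|B\|^2D.$$
The last step uses $\log|\mathcal N|\le D-R\log\frac32$ and $R\ge5$.

Finally, $|\langle\mathbb 1_SH,X\rangle|\le\|\mathbb 1_SH\|\,W$ and $\mathbb E\|\mathbb 1_SH\|^2=\frac12\|H\|_*^2$. Cauchy–Schwarz finishes the proof. ∎

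*Proof of Theorem 1.* Write $\tilde G=aU+H$ with $\mathbb E\langle H,U\rangle=0$. Then $H$ lies in the image of $f_\xi$. By (4),
$$\mathbb E\langle\tilde G,\tilde T\rangle=a\|U\|_*^2+\mathbb E\langle H,B\xi\rangle.$$
Put $s=|a|\,\|U\|_*/\|\tilde G\|_*$. Lemma 3 gives
$$|\rho(G,T)|\le s\rho_{\mathcal K}+\sqrt{1-s^2}\,\delta .$$
Cauchy–Schwarz yields the first claim. The second follows because $U$ is linear in $\xi$, so $s^2\le1-\mathcal H(G)$. ∎

### B.3 Moving bits with five modes

**Building blocks.** We use three ReLU constructions.

- *Carrying.* A value passes through a layer as $s=s_+-(-s)_+$.
- *Gates.* For $s\in[0,1]$ and integers $p,q$, we have $s\,\mathbb 1[p=q]=(s-|p-q|)_+$.
- *Tables.* A continuous piecewise linear function with $O(wL)$ nodes, constant beyond the extreme nodes, is a constant plus a combination of $O(wL)$ ReLUs. Accumulating $w$ of them at a time takes width $O(w)$ and depth $O(L)$.

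The network may also use indicators of intervals, applied to the noise. To justify this, replace them by steep ramps and clip each output bit to $[0,1]$. The noise has no atoms, so the ramps agree with the indicators at every site with probability tending to one. The outputs then converge in mean square, which is enough for a supremum over networks.

**Leaders.** Fix a component $j$ and an interval $I$. A site $X$ is the *leader* of $I$ if it is the only site with $\xi_j(X)\in I$. Let
$$k(x)=1-\Theta\big(2-\cos(2\pi x_1/n)-\cos(2\pi x_2/n)\big),$$
with $\Theta$ so large that $k(x)\le-1$ for all $x\ne0$. This kernel uses only the modes $0,\pm e_1,\pm e_2$. The neuron
$$\ell_I(x)=\Big(\sum_yk(x-y)\,\mathbb 1[\xi_j(y)\in I]\Big)_+$$
equals $1$ if $x$ is the leader, and $0$ otherwise. If $I$ has probability $1/N$, a leader exists with probability $p_0=(1-1/N)^{N-1}\ge1/e$.

**Lemma 4 (shifting a patch).** *Let $w,L\ge2$, $h=\lfloor\log_2w\rfloor$ and $t\in\Omega$. Let $2\le a\le n$ with $a^2\le wL^2h$. There is a plain ReLU FNO with five modes, width $O(w)$ and depth $O(L)$ that does the following. Given $\ell_I$ and a field $\omega:\Omega\to\{0,1\}$, it outputs*
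$$\omega(x-t)\,\mathbb 1\big[x-t\in X+\{0,\dots,a-1\}^2\big]$$
*if $X$ is the leader, and $0$ if there is no leader.*

*Proof. Addresses.* For $i=1,2$, convolve $\ell_I$ with $2+\cos(2\pi(x_i-x^*)/n)$, where $x^*=(a-1)/2+1/4$. The $n$ values of this kernel are distinct and positive, and the $a$ largest occur at $x_i=0,\dots,a-1$. A table with $a+1\le wL+1$ nodes therefore returns $p_i(x)=(x_i-X_i)\bmod n$ when this is less than $a$. It returns $-a^2$ otherwise, including when there is no leader.

The address $\alpha=p_1+ap_2$ enumerates the patch by $0,\dots,a^2-1$, and it is negative elsewhere. A table with $2wL$ nodes computes the group $\phi=\lfloor\alpha/(Lh)\rfloor<wL$, with $\phi=-1$ for negative addresses. The slot $s=\alpha-Lh\phi$ lies in $\{0,\dots,Lh-1\}$ on the patch. Shifting the kernels by $t$ gives each site $x$ the values $\phi(x-t)$ and $s(x-t)$ as well.

*Sending.* A table gives $2^{-s-1}$ on the patch, and gates multiply it by $\omega$ and by $\mathbb 1[\phi=q]$. The zero mode then broadcasts
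$$z_q=\sum_{y:\,\phi(y)=q}\omega(y)\,2^{-s(y)-1}\in[0,1),\qquad 0\le q<wL.$$
Site $x$ accumulates $z=\sum_qz_q\,\mathbb 1[\phi(x-t)=q]$. Treating $w$ groups at a time takes $O(L)$ layers.

*Reading.* The number $z$ is a multiple of $2^{-Lh}$. On such numbers, each of the fewer than $w$ indicators $\mathbb 1[z\ge q2^{-h}]$, $0<q<2^h$, is a difference of two ReLUs. The first $h$ binary digits of $z$ and the integer $\lfloor2^hz\rfloor$ are linear combinations of these indicators.

Replace $z$ by $2^hz-\lfloor2^hz\rfloor$ and repeat, for $L$ rounds in all. Gates keep only digit number $s(x-t)+1$. This digit is $\omega(x-t)$ when $x-t$ is in the patch. In all other cases $z=0$. ∎

### B.4 The size threshold

*Proof of Theorem 2.* Convergence of Riemann sums gives $\mathcal E\asymp N$, and $\|B\|\le2\sup\|\gamma\|$. Since $\gamma$ is not constant, it has a nonzero Fourier coefficient at some $t\ne0$. Changing the fixed set of modes $\mathcal K$ alters the kernel by $O(1/N)$. So there are fixed $i,j,t$ with $|B_{ij}(t)|\ge c$ for large $n$. In particular $\|B\|_F^2\ge cN$.

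**Upper bound in (a).** Apply Theorem 1, with $D=O(wL(L\log w+\log N))$.

**Lower bounds in (a).** A plain network can compute $U$ in its first layer and carry it in $2Z$ channels. Suppose it also computes a scalar field $H$. Let $G$ be $U$ with $\lambda H$ added to component $i$.

Centering does not increase norms, so $\|\tilde T-\tilde G\|_*\le\|B\xi-\lambda He_i\|_*$. Also $1-\rho^2\le\|\tilde T-\tilde G\|_*^2/\mathcal E$. Optimizing over $\lambda$ gives
$$\rho_*^2\ge\rho_{\mathcal K}^2+\frac{\big(\mathbb E\langle H,(B\xi)_i\rangle\big)^2}{\mathcal E\,\|H\|_*^2}. \tag{5}$$

Let $I$ be symmetric about $0$ with probability $1/N$, and let $\omega=\mathbb 1[\xi_j>0]$. Let $H$ be the output of Lemma 4, with $w$ and $L$ reduced by a constant factor to fit the budget. We can take $a^2\asymp\min\{N,wL^2\log w\}$.

Given the leader $X$, the noise entries are independent and symmetric. Hence, for $y$ in the patch,
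$$\mathbb E\big[H(y+t)(B\xi)_i(y+t)\mid X\big]=B_{ij}(t)\,\mathbb E\big[\xi_j(y)_+\mid X\big].$$
The last expectation is nonnegative. For $y\ne X$ it is at least the unconditional mean of $\xi_j(y)_+$, because the conditioning removes the values of smallest modulus. Thus
$$|\mathbb E\langle H,(B\xi)_i\rangle|\ge cp_0(a^2-1),\qquad \|H\|_*^2\le p_0a^2.$$
The gain in (5) is at least $ca^2/N$, as required.

For Gaussian noise it remains to obtain the term $wL\log N$. If $wL>\sqrt N$, then $\log N=O(L\log w)$ and there is nothing to prove. Otherwise choose $\tau$ with $\mathbb P(\xi_j(x)>\tau)=N^{-1/2}$, so that $\tau^2\ge c\log N$. Choose $J\asymp wL$ disjoint intervals in $(\tau,\infty)$, each of probability $1/N$. Put
$$H(x)=\sum_I\ell_I(x-t).$$
This fits the budget when the intervals are treated in batches of size proportional to $w$. The field $H$ takes values in $\{0,1\}$, and $\|H\|_*^2=Jp_0$.

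Given that $X$ leads $I$, component $j$ has mean $\mu_1\ge\tau$ at $X$ and a common mean $\mu_0\le0$ at the other sites. Since $B$ annihilates constants, $(B\xi)_i(X+t)$ has conditional mean $B_{ij}(t)(\mu_1-\mu_0)$. Therefore $|\mathbb E\langle H,(B\xi)_i\rangle|\ge cJp_0\tau$, and the gain in (5) is at least $cwL\log N/N$.

**First equivalence in (b).** Splitting at $wL=\sqrt N$ as above gives
$$wL\log N\le\sqrt N\log N+CwL^2\log w. \tag{6}$$
The equivalence follows from (a) and (6).

**Large networks reach correlation one.** Suppose $wL^2\log w/N\to\infty$, and fix $\eta>0$. Approximate $\gamma$ uniformly within $\eta$ by a trigonometric polynomial. Approximate each noise entry within $\eta$ in $L^2$ by a step function of that entry. Up to constant fields and an error $O(\eta\sqrt N)$ in $\|\cdot\|_*$, the target becomes a fixed linear combination of finitely many shifted bit fields $\mathbb 1[\xi_{j'}(x-t')>\tau']$.

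To compute one such field, run Lemma 4 with $a=n$ for $J$ disjoint intervals of probability $1/N$. Add the outputs and clip the sum at $1$. The result is exact unless none of the intervals has a leader.

One interval has a leader with probability tending to $e^{-1}$, and two given intervals both have one with probability tending to $e^{-2}$. By Chebyshev's inequality, the failure probability is at most $(e-1)/J+o(1)$. The bit fields are bounded, so a large fixed $J$ makes the error from failures $O(\eta\sqrt N)$.

We need a bounded number of copies of Lemma 4, and $\max\{w,L\}\to\infty$. Run the copies side by side if $w\ge L$. Otherwise run them in sequence, carrying the input and the running sums in $O(Z)$ channels. Each copy keeps a fixed fraction of $wL^2\log w$, so $a=n$ is admissible for large $n$. Letting $\eta\to0$ gives $\rho_*\to1$.

**Smaller networks do not.** Suppose $\rho_*\to1$ while $wL^2\log w=O(N)$ along a subsequence. By (6), $D=O(N)$. Choose networks with $\rho\to1$, rescale them optimally, and subtract $U$. This gives fields $H$ in the image of $f_\xi$ with $\|H-B\xi\|_*^2=o(N)$.

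By averaging, some deterministic $S$ satisfies $\|\mathbb 1_SB\mathbb 1_{S^c}\|_F^2\ge\|B\|_F^2/4\ge cN$. This matrix has bounded operator norm, so at least $c_1N$ of its singular values are at least $c_1$, for a constant $c_1>0$. Put $X=\mathbb 1_SB\mathbb 1_{S^c}\xi$.

We use the following theorem of Rudelson and Vershynin [2015]. If a vector has independent coordinates with densities at most $M$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(CM)^d$. Applied to the leading singular directions, it gives, for small $\eta$,
$$\sup_v\mathbb P\big(\|X-v\|\le\eta\sqrt N\big)\le(C\eta)^{c_1N}. \tag{7}$$

For fixed $\eta$ and large $n$, with probability at least $1/2$ we have $\|H\|\le C\sqrt N$ and $\|H-B\xi\|\le\eta\sqrt N/2$. Take the net of Lemma 2 for $\mathbb 1_Sf_\xi$ and multiply it by the integers from $0$ to $C\sqrt N$. The resulting $O(\sqrt N)e^D$ points depend only on the noise in $S$, and on this event one of them is within $O(1)$ of $\mathbb 1_SH$.

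After subtracting $\mathbb 1_SB\mathbb 1_S\xi$, one of these points is within $\eta\sqrt N$ of $X$. Conditioning on the noise in $S$ and using (7), we get
$$\tfrac12\le O(\sqrt N)\,e^{O(N)}(C\eta)^{c_1N}.$$
This is false for small $\eta$.

All the constructions above are plain, and the upper bounds cover all networks. This proves the last sentence of the theorem. ∎

### B.5 Moving bits with many modes

**Lemma 5 (modular decoding).** *Let $\mathcal K$ be the box of Theorem 3, with $\kappa\ge1$. There is an absolute constant $C$ with the following property. If $w,L\ge C$ and*
$$mwL\min\{L,\kappa\}\ge CN\log^4N,$$
*then for every $t$, some ReLU FNO of width $w$ and depth at most $L$, with site-dependent biases, maps every $\omega:\Omega\to\{0,1\}$ to $\omega(\cdot-t)$.*

*Proof.* Write $\lambda=\log N$. The constants $C_0,C_1,C_2,C$ below are chosen large, in that order. Let $M\ge1$ be an integer with
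$$M\le n/\kappa,\qquad C_1M^2\lambda\le\kappa.$$
Put $q=M^2$, $a=qM$, $J=\lceil C_0q\lambda\rceil$ and $\Gamma=2Jn/\kappa$. Then $2a\le\Gamma\le n/2$.

*An integer kernel.* Let
$$p(s)=\prod_{j=1}^{q-1}(j^2M^2-s^2).$$
Give each class $c\in(\mathbb Z/M\mathbb Z)^2$ its own prime $\pi_c>q$, taken among the first $2q$ primes. By Chebyshev's bound, their product $\Pi$ is $e^{O(q\lambda)}$. None of them divides $p(0)=((q-1)!)^2M^{2q-2}$.

By the Chinese remainder theorem there are integers $0\le E_c<\Pi$ with
$$E_c\,p(0)^2\equiv1\pmod{\pi_c},\qquad E_c\equiv0\pmod{\pi_{c'}}\quad(c'\ne c).$$
Cut $\{0,\dots,n-1\}^2$ into square tiles of side $a$, truncated at the boundary. Let $c(y)=y\bmod M$. For a site $y$, define
$$Y(y)=\sum_{y'\text{ in the tile of }y}p(y_1-y_1')\,p(y_2-y_2')\,E_{c(y')}\,\omega(y').$$

Reduce modulo $\pi_{c(y)}$. Terms from other classes vanish. If $y'\ne y$ is in the same class, one coordinate difference is $jM$ with $0<|j|<q$, which is a zero of $p$. Hence
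$$Y(y)\equiv\omega(y)\pmod{\pi_{c(y)}},\qquad |Y(y)|\le e^{O(q\lambda)}. \tag{8}$$

*A band-limited approximation.* Let $\chi$ be the indicator of $[-3\Gamma/4,3\Gamma/4]$ convolved with $J$ centered uniform densities of length $\Gamma/(2J)$. Then $\chi=1$ on $[-a,a]$, $\chi=0$ outside $(-\Gamma,\Gamma)$, and $\|\chi^{(j)}\|_\infty\le(4J/\Gamma)^j$ for $j\le J$.

On $[-\Gamma,\Gamma]$ we have $|p^{(j)}|\le n^{2q}(q/\Gamma)^j$. By Leibniz's rule, $F=p\chi$ satisfies
$$\|F\|_\infty\le n^{2q},\qquad\|F^{(J)}\|_\infty\le n^{2q}(5J/\Gamma)^J.$$
Extend $F$ with period $n$. Its $k$th Fourier coefficient is at most $n^{2q}(\kappa/(2|k|))^J$ in modulus. Its partial sum $\psi$ of degree $\kappa$ therefore satisfies
$$\|\psi-F\|_\infty\le\eta:=2\kappa\,n^{2q}2^{-J}.$$
Choose $C_0$ so that $3\eta\,n^{2q}N\Pi\le1/4$.

*Sending.* Greedily colour the tiles so that distinct tiles of one colour are at cyclic sup-distance at least $\Gamma$. The number of colours is
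$$O\big((\Gamma/a)^2\big)=O\Big(\frac{\lambda^2N}{mM^2}\Big).$$
For each colour, the sites $y$ of that colour emit $E_{c(y)}\omega(y)$, and the other sites emit $0$. This takes one neuron, since $(E(y)-\Pi(1-\omega))_+=E(y)\omega$ for any site-dependent bias $0\le E(y)\le\Pi$.

Convolve with $\psi(x_1-t_1)\psi(x_2-t_2)$, whose spectrum lies in $\mathcal K$. In the channel for the colour of $y$, site $y+t$ receives $Y(y)$ with error at most $1/4$.

The site selects this channel with its biases. For the right colour, the bias is a multiple of $\pi_{c(y)}$, of size $e^{O(q\lambda)}$, that makes the signal positive. For the other colours, it is negative enough to switch the neuron off. Colours are treated in batches of size proportional to $w$.

*Reading.* The site now performs long division by $\pi=\pi_{c(y)}$. For $i$ decreasing from $O(q\lambda)$ to $0$, it subtracts $2^i\pi$ if the current value exceeds $2^i\pi-1/2$. The value stays within $1/4$ of an integer, so a ramp of width $1/2$ performs each test exactly. Multiplying the test bit by $2^i\pi$ takes one neuron, as above.

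By (8), the remainder is within $1/4$ of $\omega(y)$, and a last ramp makes it exact. The total depth is
$$O\Big(1+\frac{\lambda^2N}{mM^2w}\Big)+O(M^2\lambda). \tag{9}$$

For $M=1$ we have $p=1$ and may take $E_c=1$. No division is needed, so the second term of (9) is absent. This bound for $M=1$ also holds when $\kappa<C_1\lambda$. In that case give every site its own colour and use the constant kernel, noting that $N=O(\lambda^2N/m)$.

*Choice of $M$.* Put $\mu=\min\{L,\kappa\}$. If $\mu<C_2\lambda$, take $M=1$. The hypothesis gives $mwL\ge CN\lambda^3/C_2$, so the depth is at most $L$.

Otherwise take
$$M=\Big\lfloor\min\Big\{\frac n\kappa,\ \sqrt{\frac{\mu}{C_2\lambda}}\Big\}\Big\rfloor\ge1.$$
For large $C_2$ this choice is admissible, and the second term of (9) is at most $L/2$. The first term is
$$O\Big(1+\frac{\lambda^2}{w}+\frac{C_2\lambda^3N}{m\mu w}\Big).$$
Since $m\le N$, the hypothesis implies $wL^2\ge C\lambda^4$, and hence $wL\ge\sqrt C\lambda^2$. It also gives $\lambda^3N/(m\mu w)\le L/(C\lambda)$. So the first term is at most $L/2$ for large $C$. ∎

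*Proof of Theorem 3.* We still have $\mathcal E\asymp N$ and $\|B\|=O(1)$, and $\rho_*\ge\rho_{\mathcal K}$ because a network can output $U$. Under the first hypothesis, $w\le N$ eventually. Then $D=O(mwL^2\log N)=o(N)$, and Theorem 1 applies.

Under the second hypothesis, $m\le N$ forces $\max\{w,L\}\to\infty$. As in Section B.4, approximate the target by a fixed linear combination of shifted bit fields. Compute each by Lemma 5, side by side if $w\ge L$ and in sequence otherwise. Since $L\le\kappa$, the hypothesis of Lemma 5 holds for every copy when $n$ is large. ∎

## C Limitations

Theorem 1 is informative only when the grid is large compared with the network. It does not certify the value 0.853 that Ju et al. compute for their $64\times64$ grid. As in their propositions, the target is the linear stage of the dynamics.

The constructions use large weights and exact arithmetic, and we do not claim that training finds them. For GELU, SiLU and $\tanh$ we give neither an explicit value of $P$ nor a matching construction.

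For uniform noise, the two sides of Theorem 2(a) can differ by a logarithmic factor, although the thresholds in Theorem 2(b) are exact. Theorem 3 leaves a gap of $\log^5N$, and it does not settle plain networks or depths above the cut-off. Networks with local convolutions are outside our model.
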